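# What Missing Labels Reveal about a Weibull Mixture When the Missingness Link Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a partially classified sample from a two-component Weibull mixture in which the probability of a missing label is an unknown function, or link, of the log-posterior odds. With a common shape, the missing-label indicators then carry no information about the mixture. With unequal shapes, we show that the missing-label probability alone determines both component distributions, unless the link is a step function. For step functions, five generic thresholds suffice, and five is the smallest such number. We derive the efficient information, construct an estimator that attains it, and prove a local minimax bound for all classification procedures. With one Bayes decision boundary, partial classification is always less efficient than complete classification. With two boundaries, it is more efficient for suitable links, and we find the exact supremum of the asymptotic relative efficiency at each missing-label fraction. We also show that a recently proposed condition for dominance in Fisher information never holds under a common shape, but can hold for every pair of components with unequal shapes.

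## 1. Introduction

This paper concerns semi-supervised classification when an expert leaves difficult observations unlabelled. Ahfock and McLachlan (2020) showed, for two normal classes, that the missing-label indicators can more than compensate for the lost labels. Their information decomposition has been extended to general parametric models and misspecified working likelihoods (Wang et al., 2026), to several classes (Setoudehtazangi and McLachlan, 2026), and to exponential mixtures (Zhou et al., 2026). Wu et al. (2026) treated Weibull mixtures, taking the logit of the missing-label probability to be $\xi_0+\xi_1\delta^2$, where $\delta$ is the log-posterior odds.

These analyses specify the mechanism up to finitely many parameters. The quadratic model also requires the expert to hesitate most at the true Bayes boundary. An expert who uses other class priors or unequal costs still responds to $\delta$, but through a different link. We therefore ask what the missing labels reveal if nothing is known about that link.

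For a scalar feature one might expect them to reveal nothing, and this is correct when $\delta$ is monotone. Under unequal Weibull shapes, however, $\delta$ takes each noncritical value twice. The two feature values have the same missing-label probability, whatever the link. We show that this pairing determines all four shape and scale parameters. For two normal classes with unequal variances, by comparison, the pairing is a reflection and determines only its centre.

The closest earlier idea is due to Zhou et al. (2026). Within a parametric mechanism, they observe that the two branches of an entropy level give a score contrast that survives nuisance adjustment. Their contrast compares $\delta=d$ with $\delta=-d$, so it relies on the symmetry of the link. Ours compares two points with the same $\delta$. The general form of the efficient score under an unknown link is familiar from single-index models (Ichimura, 1993; Klein and Spady, 1993), where identification comes from having several covariates. Here there is only one.

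We obtain four results. First, we prove that the missing-label probability identifies the components, and we find the sharp number of thresholds needed for step-function links. Second, we derive the efficient information and show that it is attainable without knowledge of the link. Third, we determine for which component pairs the dominance condition of Wu et al. (2026) can hold. Fourth, we find the exact ceiling on classification efficiency under an unknown link. The proofs are in the appendices.

## 2. Identification of the Weibull components from missing labels

### 2.1 Model and paired feature values

Let $Y>0$ be the feature and $Z\in\{1,2\}$ its class, with $\Pr(Z=i)=\pi_i>0$. Class $i$ has density
$$
f_i(y)=k_iy^{-1}r_ie^{-r_i},\qquad r_i=r_i(y)=(y/\lambda_i)^{k_i}.
$$
We assume $f_1\ne f_2$ and write $p_Y=\pi_1f_1+\pi_2f_2$, $\tau_i=\pi_if_i/p_Y$ and $\rho=\log(\pi_1/\pi_2)$. The log-posterior odds are
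$$
\delta(y;\theta)=\rho+\log(k_1/k_2)+\log r_1-\log r_2-r_1+r_2 .
$$
Put $g=\partial\delta/\partial\theta$.

In the common-shape model, $\theta=(\rho,\log\lambda_1,\log\lambda_2,\log k)^\top$. Here $\delta$ is affine in $y^k$ and strictly monotone.

In the unequal-shape model, $\theta=(\rho,\log\lambda_1,\log k_1,\log\lambda_2,\log k_2)^\top$ and
$$
g=\bigl(1,\ k_1(r_1-1),\ 1+(1-r_1)\log r_1,\ k_2(1-r_2),\ -1-(1-r_2)\log r_2\bigr)^\top. \tag{1}
$$
We number the classes so that $k_1>k_2$. Then $\delta$ rises from $-\infty$ to a maximum $\delta^*$ and falls back to $-\infty$ (Wu et al., 2026, Proposition 1). Each level $d<\delta^*$ is attained at two points $y_-(d)<y_+(d)$, and Bayes' rule has two boundaries exactly when $\delta^*>0$. Define
$$
D(d)=g\{y_+(d)\}-g\{y_-(d)\},\qquad e_1=(1,0,0,0,0)^\top .
$$

Let $M=1$ if the label is missing and $M=0$ otherwise. We assume that
$$
\Pr(M=1\mid Y=y,Z)=q(y)=Q\{\delta(y;\theta)\}, \tag{2}
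$$
where the link $Q$ is unknown.

### 2.2 Identifiability

In this subsection the shapes are unequal, and $Q$ is any $[0,1]$-valued function with one-sided limits at every point of $[-\infty,\delta^*]$. We say that $Q$ has *thresholds* $d_1<\dots<d_m<\delta^*$ if it agrees almost everywhere with a step function that jumps exactly at these levels. A constant link has $m=0$.

We say that $q$ *identifies the components* if every unequal-shape parameter $\tilde\theta$ for which $q$ is almost everywhere a function of $\delta(\cdot;\tilde\theta)$ has the same unordered pair $\{f_1,f_2\}$. Identification is *local* if this holds for $\tilde\theta$ near $\theta$. The definition uses neither the distribution of $Y$ nor any observed label. The prior cannot be identified in this way, because a change in $\rho$ is absorbed by translating $Q$.

**Theorem 1 (Identification from the missing-label probability).** *Let $k_1>k_2$.*

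*(a) If $Q$ is not a step function with finitely many thresholds, then $q$ identifies the components.*

*(b) With at most three thresholds, $q$ never identifies the components, even locally.*

*(c) With four thresholds, $q$ identifies the components locally for Lebesgue-almost every choice of thresholds. However, there are a mixture and a nonempty open set of thresholds for which global identification fails.*

*(d) With $m\ge5$ thresholds, $q$ identifies the components for almost every choice of thresholds. There is an absolute constant $m_0$ such that every choice does so when $m\ge m_0$.*

The proof is in Appendix A. Part (a) covers every nonconstant $q$ of the form $F(\tau_1)$ with $F$ continuous on $[0,1]$. Part (b) covers the expert who abstains exactly when $|\delta|<c$.

## 3. Fisher information under an unknown link

### 3.1 Links and information in the available labels

From now on, $\operatorname{logit}Q=\eta$, where $\eta:\mathbb R\to\mathbb R$ is continuously differentiable and $\eta'$ has at most polynomial growth. We also call $\eta$ the link. In the *free* model, $\eta$ is otherwise unknown. In the *even* model, it is known only to be even. Both models contain the quadratic link
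$$
\eta(d)=\xi_0+\xi_1d^2. \tag{3}
$$
For a given mixture and $0<\gamma<1$, let $\mathcal U_\gamma$ be the set of even links that are nonincreasing in $|d|$ and satisfy $\operatorname{E}q(Y)=\gamma$. Under these links, harder observations are at least as likely to be unlabelled.

Let $\mathcal J_Y$ and $\mathcal J_{\rm CC}$ be the Fisher information in $Y$ and in $(Y,Z)$. The score of the likelihood that ignores the mechanism is
$$
\psi_{\rm ig}=\partial_\theta\log p_Y(Y)+(1-M)(\mathbf 1\{Z=1\}-\tau_1)g .
$$
By Lemma 1 of Wu et al. (2026), which uses only $M\perp Z\mid Y$, its covariance is
$$
\mathcal J_{\rm ig}=\mathcal J_Y+\operatorname{E}\{(1-q)\tau_1\tau_2gg^\top\}=\mathcal J_{\rm CC}-\mathcal J_{\rm lost},
\qquad \mathcal J_{\rm lost}=\operatorname{E}(q\tau_1\tau_2gg^\top).
$$
Since $q<1$, this matrix has the same null space as $\mathcal J_{\rm CC}$ and is therefore positive definite.

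### 3.2 Information in the missing-label indicators

Put $w=q(1-q)$ and $u=\eta'(\delta)g$, and define
$$
G_{\rm free}=\operatorname{E}\{w\operatorname{Cov}(u\mid\delta)\},\qquad
G_{\rm even}=\operatorname{E}\{w\operatorname{Cov}(u\mid|\delta|)\}.
$$
For unequal shapes, let $\omega_\pm(d)$ be the value of $p_Y/|\delta_y|$ at $y_\pm(d)$, where $\delta_y=\partial\delta/\partial y$. Set $\mu=\omega_-\omega_+/(\omega_-+\omega_+)$.

**Theorem 2 (Efficient information).** *In model $s\in\{\mathrm{free},\mathrm{even}\}$, the efficient information for $\theta$ is*
$$
\mathcal J_s=\mathcal J_{\rm CC}-\mathcal J_{\rm lost}+G_s .
$$

*(a) Under a common shape, $G_{\rm free}=0$.*

*(b) Under unequal shapes,*
$$
G_{\rm free}=\int_{-\infty}^{\delta^*}Q(d)\{1-Q(d)\}\,\eta'(d)^2\,\mu(d)\,D(d)D(d)^\top\,\mathrm dd . \tag{4}
$$
*If $q$ is nonconstant, this matrix has rank four and its null space is spanned by $e_1$.*

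*(c) If there are two boundaries and $\eta$ is even and nonconstant on $(0,\delta^*)$, then $G_{\rm even}$ is positive definite.*

### 3.3 Dominance over the completely classified sample

When the form (3) is known, the indicators contribute the matrix $\mathcal J^{\rm adj}_{\rm miss}$ defined by
$$
v^\top\mathcal J^{\rm adj}_{\rm miss}v=\min_{a,b\in\mathbb R}\operatorname{E}\{w(v^\top u-a-b\delta^2)^2\}. \tag{5}
$$
Theorem 1 of Wu et al. (2026) shows that partial classification gives a smaller asymptotic covariance matrix than complete classification if
$$
\mathcal J^{\rm adj}_{\rm miss}-\mathcal J_{\rm lost}>0. \tag{6}
$$
That paper does not examine whether (6) can be satisfied.

**Theorem 3 (Information dominance).** *Let $0<\gamma<1$.*

*(a) In the common-shape model, the matrix in (6) has a negative eigenvalue for every $\theta$ and $\xi$.*

*(b) Fix any components with $k_1>k_2$. For all sufficiently large $\rho$, Bayes' rule has two boundaries and (6) holds for some quadratic link with $\xi_1<0$ and missing fraction $\gamma$.*

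*(c) For every two-boundary mixture and every $L>0$, some $\eta\in\mathcal U_\gamma$ gives $\mathcal J_{\rm even}>L\mathcal J_{\rm CC}$.*

Theorems 2 and 3 are proved in Appendix B.

## 4. Expected error rate and asymptotic relative efficiency

### 4.1 The optimal excess-error coefficient

Suppose that Bayes' rule is nonconstant, with boundaries $y_j$. Write $\mathcal E(\mathcal C;\theta)$ for the error rate of a rule $\mathcal C$ minus the Bayes error. Following Wu et al. (2026), set
$$
C_s=\frac14\sum_j\omega_j\,g_j^\top\mathcal J_s^{-1}g_j,\qquad
\omega_j=\frac{p_Y(y_j)}{|\delta_y(y_j)|},\qquad g_j=g(y_j),
$$
and $\operatorname{ARE}_s=C_{\rm CC}/C_s$.

A *local sequence* is a sequence $(\theta_n,\eta_n)=(\theta+v/\sqrt n,\ \eta+b/\sqrt n)$ with $b$ smooth and compactly supported. In the even model, $b$ must be even. Expectation along the sequence is written $\operatorname{E}_n$.

**Theorem 4 (Lower bound and attainment).** *Let $s\in\{\mathrm{free},\mathrm{even}\}$.*

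*(a) Every sequence of rules $\widehat{\mathcal C}_n$ formed from $n$ partially classified observations satisfies*
$$
\sup_I\ \liminf_{n\to\infty}\ \max_{(v,b)\in I}\ n\operatorname{E}_n\mathcal E(\widehat{\mathcal C}_n;\theta_n)\ge C_s ,
$$
*where $I$ ranges over finite sets.*

*(b) Under unequal shapes there is an estimator $\hat\theta_n$, constructed without knowledge of $\eta$, such that $\sqrt n(\hat\theta_n-\theta_n)\to N(0,\mathcal J_s^{-1})$ in distribution along every local sequence. Its plug-in rule satisfies*
$$
\lim_{L\to\infty}\lim_{n\to\infty}\operatorname{E}_n\min\{L,\ n\mathcal E(\mathcal C_{\hat\theta_n};\theta_n)\}=C_s .
$$

The estimator and the proof are in Appendix C.

### 4.2 The exact ceiling on relative efficiency

Suppose there are two boundaries, and put $\bar\omega_j=\omega_j/(\omega_1+\omega_2)$. With $\gamma_E$ denoting Euler's constant, define
$$
\zeta(r)=\Bigl(r-1,\ \tfrac{\sqrt6}{\pi}\{1+(1-r)(\log r-1+\gamma_E)\}\Bigr)^\top .
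$$
Within a class, the scores $r-1$ and $1+(1-r)\log r$ have variances $1$ and $\pi^2/6+(1-\gamma_E)^2$, and covariance $\gamma_E-1$. Thus $\zeta$ is their orthonormalisation. Since $\mathcal J_{\rm CC}$ is block diagonal with first entry $\pi_1\pi_2$,
$$
K_{jl}:=g_j^\top\mathcal J_{\rm CC}^{-1}g_l=\frac1{\pi_1\pi_2}+\sum_{i=1}^2\frac{\zeta\{r_i(y_j)\}^\top\zeta\{r_i(y_l)\}}{\pi_i}.
$$
Define
$$
\Lambda=\pi_1\pi_2\sum_j\bar\omega_jK_{jj}
=1+\sum_j\bar\omega_j\bigl[\pi_2\|\zeta\{r_1(y_j)\}\|^2+\pi_1\|\zeta\{r_2(y_j)\}\|^2\bigr]. \tag{7}
$$
This is the ARE of an oracle who sees every label, knows both component distributions, and estimates only $\rho$. Finally, put
$$
\kappa=\frac{\operatorname{E}(\tau_1\tau_2)}{\pi_1\pi_2}=1-\frac{\operatorname{Var}(\tau_1)}{\pi_1\pi_2}\in(0,1).
$$

**Theorem 5 (Relative efficiency under an unknown link).**

*(a) Under a common shape with one boundary, $\operatorname{ARE}_{\rm free}<1$ for every link.*

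*(b) Under unequal shapes with two boundaries, $\operatorname{ARE}_{\rm free}<\Lambda$ for every link, and*
$$
\sup_{\eta\in\mathcal U_\gamma}\operatorname{ARE}_{\rm free}=\Lambda(1-\gamma\kappa),\qquad 0<\gamma<1. \tag{8}
$$

*(c) Every two-boundary mixture has $\Lambda>1.3$.*

In (8), the true link belongs to $\mathcal U_\gamma$, but the analyst does not use this fact. Letting $\gamma\downarrow0$ shows that the supremum over all links is exactly the oracle efficiency $\Lambda$.

**Corollary 1 (Critical missing fraction).** *For a two-boundary mixture, some $\eta\in\mathcal U_\gamma$ has $\operatorname{ARE}_{\rm free}>1$ if and only if $\gamma<(1-\Lambda^{-1})/\kappa$. This inequality always holds when $\gamma\le0.23$.*

*Proof.* Apply (8), together with $\kappa<1$ and $1-1/1.3>0.23$. ∎

A gain also occurs when the labels are removed by the quadratic mechanism and the analyst does not know this.

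**Proposition 1 (Quadratic mechanism, unknown to the analyst).** *Fix a two-boundary mixture and $\xi_0$ in (3). As $\xi_1\to-\infty$,*
$$
\operatorname{ARE}_{\rm free}\longrightarrow\Lambda_\infty:=\Bigl(\sum_j\bar\omega_jK_{jj}\Bigr)\frac{K_{11}+K_{22}-2K_{12}}{K_{11}K_{22}-K_{12}^2}>1. \tag{9}
$$

Theorem 5 and Proposition 1 are proved in Appendix D.

## 5. Numerical illustration

Table 1 evaluates (7) and (9) for the three unequal-shape designs of Wu et al. (2026). In their class numbering, all three have $\pi_1=0.5$ and $(\lambda_1,\lambda_2)=(1,1.5)$. The last column is their simulated efficiency for the full likelihood, with $n=500$, $\xi_1=-2$ and 30% of labels missing.

**Table 1.** Efficiencies relative to complete classification.

| Design | $(k_1,k_2)$ | $\Lambda_\infty$ | $\Lambda$ | Simulated, form (3) known |
|---|---|---|---|---|
| U1 | (0.7, 1.5) | 1.84 | 2.41 | 3.07 |
| U2 | (1, 2) | 1.90 | 2.45 | 3.38 |
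| U3 | (1.5, 3) | 1.85 | 2.54 | 3.99 |

Under a sharp quadratic mechanism, an analyst who knows nothing about the link can almost halve the excess error in these designs. The simulated values exceed $\Lambda$. Although they are finite-sample figures, this indicates that part of the reported gain depends on knowledge of the link.

## 6. Discussion

When the link is unknown, the number of decision boundaries determines whether missing labels can improve a Weibull classifier. With one boundary they cannot. With two, the pairing of feature values determines both components, and only the prior must be learned from the features and available labels. That remaining task produces the ceiling (8).

The results have some limits. They assume that the expert responds to the true likelihood ratio, as in (2). The links we use to approach (8) have small, steep steps, and the sample size tends to infinity with the link held fixed. Attainment in Theorem 4 is proved for the limiting distribution and truncated expectations of the excess error. We have not determined the smallest $m_0$ in Theorem 1(d).

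## Appendix A. Proof of the identification theorem

Put $t=\log y$ and $\beta_i=\lambda_i^{-k_i}/(k_1-k_2)$. Then $\delta(e^t)=\text{const}+(k_1-k_2)\phi(t)$, where
$$
\phi(t)=t-\beta_1e^{k_1t}+\beta_2e^{k_2t}.
$$
The vector $\vartheta=(k_1,k_2,\beta_1,\beta_2)$, with $k_1>k_2>0$ and $\beta_i>0$, is a smooth reparametrisation of the components.

The function $e^{-k_1t}\phi'(t)$ has a strictly negative derivative and changes sign, so the maximum of $\phi$ is nondegenerate. Hence $\phi=\max\phi-\chi^2$ for an analytic diffeomorphism $\chi$ of $\mathbb R$. The map $\sigma(t)=\chi^{-1}\{-\chi(t)\}$ is a decreasing analytic involution. It exchanges $\log y_-(d)$ and $\log y_+(d)$.

Let
$$
\mathcal V=\operatorname{span}\{1,\ t,\ e^{k_1t},\ te^{k_1t},\ e^{k_2t},\ te^{k_2t}\}.
$$
By repeated use of Rolle's theorem, a nonzero member of $\mathcal V$ has at most five real zeros. Members of $\mathcal V$ therefore interpolate arbitrary values at any six points.

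By (1), the five coordinates of $g(e^t)$ are linearly independent members of $\mathcal V$. A combination of them with no term in $te^{k_1t}$ or $te^{k_2t}$ has no term in $t$ either. So $\phi$ is not such a combination, and
$$
\text{the coordinates of } g(e^t), \text{ together with } \phi, \text{ form a basis of } \mathcal V. \tag{10}
$$

**Lemma 1 (Rigidity of the pairing).**

*(i) If $\tilde\vartheta\ne\vartheta$, the corresponding involutions $\tilde\sigma$ and $\sigma$ agree at only finitely many points.*

*(ii) As $d$ ranges over any nonempty open subinterval of $(-\infty,\delta^*)$, the vectors $D(d)$ span $e_1^\perp$.*

*Proof.* As $t\to\infty$, we have $\sigma(t)\to-\infty$. Also $\phi(x)-x\to0$ as $x\to-\infty$. Since $\phi\circ\sigma=\phi$,
$$
\sigma(t)=\phi(t)+o(1)\qquad(t\to\infty). \tag{11}
$$

(i) The difference $\phi-\tilde\phi$ is a nonzero linear combination of exponentials with positive exponents, so its modulus tends to infinity. By (11), the set $\{\sigma=\tilde\sigma\}$ is bounded above. It is invariant under $\sigma$, so it is also bounded below. By analyticity, it is finite.

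(ii) Clearly $e_1^\top D=0$. Suppose that $v^\top D=0$ on an interval, and put $V(t)=v^\top g(e^t)$. Then $V=V\circ\sigma$ on an interval, and hence on $\mathbb R$.

Let $c_0$ and $c_1$ be the coefficients of $1$ and $t$ in $V$. The other terms of $V$ vanish at $-\infty$, so (11) gives
$$
V(t)=V\{\sigma(t)\}=c_0+c_1\phi(t)+o(1)\qquad(t\to\infty).
$$
The only member of $\mathcal V$ that tends to zero at $+\infty$ is zero. Thus $V=c_0+c_1\phi$. By (10), $c_1=0$ and $v=c_0e_1$. ∎

*Proof of Theorem 1.* Regard $q$ as a function of $t$. Exchanging the classes of a competing parameter only changes the sign of its log-posterior odds, so we may take $\tilde k_1>\tilde k_2$. The function $q$ is almost everywhere a function of $\delta(\cdot;\tilde\theta)$ if and only if $q\circ\tilde\sigma=q$ almost everywhere.

*Part (a).* Suppose this holds for some $\tilde\vartheta\ne\vartheta$. The map $S=\tilde\sigma\circ\sigma$ is an increasing diffeomorphism, and it has finitely many fixed points by Lemma 1(i). For almost every $t$, we have $q(S^jt)=q(t)$ for all $j\ge1$.

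The fixed points divide $\mathbb R$ into finitely many open intervals. In each interval, all orbits converge monotonically to the same endpoint, which may be infinite. Since $q$ has a one-sided limit there, it is almost everywhere constant on the interval. Hence $Q$ is a step function with finitely many thresholds. This proves (a).

Now let $Q$ have thresholds $d_1,\dots,d_m$. Then $q$ jumps exactly at the $2m$ points $\log y_\pm(d_i)$. The decreasing map $\tilde\sigma$ preserves $q$ if and only if it reverses the order of these points. Equivalently,
$$
\delta\{y_+(d_i);\tilde\theta\}-\delta\{y_-(d_i);\tilde\theta\}=0,\qquad i=1,\dots,m. \tag{12}
$$
These equations involve only the four component parameters. At $\tilde\theta=\theta$, their gradients are the vectors $D(d_i)$.

*Part (b).* For $m\le3$, interpolation shows that
$$
V\mapsto\bigl(V\{\log y_+(d_i)\}-V\{\log y_-(d_i)\}\bigr)_{i\le m}
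$$
maps $\mathcal V$ onto $\mathbb R^m$. It annihilates $\phi$, so by (10) the $D(d_i)$ are linearly independent. Near $\vartheta$, the solutions of (12) therefore form a manifold of dimension $4-m\ge1$.

*Part (d).* The real field with exponentiation is o-minimal (Wilkie, 1996). We use three standard properties of definable sets in such a structure (van den Dries, 1998, Chapters 3 and 4):

- A definable family of finite sets has bounded cardinality.
- A definable set with finite fibres over $\mathbb R^4$ has dimension at most four.
- Projections do not increase dimension.

The set of $(\vartheta,\tilde\vartheta,t,t')$ satisfying
$$
\vartheta\ne\tilde\vartheta,\qquad t<t',\qquad \phi(t)=\phi(t'),\qquad \tilde\phi(t)=\tilde\phi(t')
$$
is definable. Its fibres over $(\vartheta,\tilde\vartheta)$ are finite by Lemma 1(i). The first property gives $m_0$.

For fixed $\theta$, the pairs $(\tilde\vartheta,(d_1,\dots,d_m))$ that satisfy (12) with $\tilde\vartheta\ne\vartheta$ form a definable set with finite fibres over $\tilde\vartheta$. Its projection to $\mathbb R^m$ has dimension at most four. For $m\ge5$, this projection is Lebesgue null.

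*Part (c).* The determinant of $D(d_1),\dots,D(d_4)$, taken in $e_1^\perp$, is analytic in the thresholds. By Lemma 1(ii), it is not identically zero. It is therefore nonzero almost everywhere, and the inverse function theorem gives local identification.

For the counterexample, let
$$
P_0(y)=y^5-7200y,\qquad P_1(y)=33y^4-302y^3,
$$
so that
$$
P_0-P_1=y(y+4)(y-10)(y-12)(y-15).
$$

We first find a pair of points at which $P_0$ takes equal values and $P_1$ does too. For $x\in[0.2,0.3]$, we have $-9<P_1(x)<0$. On $[9.15,9.16]$, the function $P_1$ increases from below $-38$ to a positive value. So there is a continuous $x'(x)\in(9.15,9.16)$ with $P_1(x')=P_1(x)$. On $[9.15,9.16]$ we have $-1750<P_0<-1460$, whereas $P_0(0.2)>-1460$ and $P_0(0.3)<-1750$. By the intermediate value theorem, some $x_1\in(0.2,0.3)$ and $x_1'=x'(x_1)$ also satisfy $P_0(x_1)=P_0(x_1')$.

Consider the following equations for $P(y)=c_1y^{l_1}-c_2y^{l_2}$, in the unknowns $(c_1,c_2,l_1,l_2)$:
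$$
(P-P_1)(x_i)=(P-P_1)(x_i'),\qquad i=1,\dots,4. \tag{13}
$$
They are solved by $P=P_0$ at the configuration
$$
(x_1,x_1'),\quad(0,10),\quad(0,12),\quad(0,15). \tag{14}
$$

We check that the Jacobian is nonsingular there. A first-order variation of $P$ at $P_0$ has the form $yF(z)$, where $z=(y/10)^4$ and $F\in\operatorname{span}\{1,z,\log z,z\log z\}$. It vanishes at $y=0$. If it also vanishes at $y=10,12,15$, then solving three linear equations shows that $F$ is a multiple of
$$
(z+a)\log z-b(z-1),\qquad a=2.187\ldots,\quad b=2.894\ldots.
$$
For this function, $yF(z)<-5$ on $[0.2,0.3]$ and $yF(z)>-2$ on $[9.15,9.16]$. Its values at $x_1$ and $x_1'$ differ, so the Jacobian is nonsingular.

The equations and their derivatives in the unknowns are continuous up to $x_i=0$. By the implicit function theorem, (13) has a solution $P$ near $P_0$ for every configuration in a neighbourhood of (14) with $x_i\ge0$.

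Now take the true components to be given by $\phi(\log y)=\log y-RP_1(y)$, with $R>0$. Their shapes are $4$ and $3$. The partner $x$ of a point $x'$ solves
$$
P_1(x)-R^{-1}\log x=P_1(x')-R^{-1}\log x'.
$$
As $R\to\infty$, the partner of $x_1'$ tends to $x_1$, because $P_1'(x_1)\ne0$. The partners of $10$, $12$ and $15$ tend to $0$. Indeed, for these points the right side has a positive limit. The left side diverges to $+\infty$ as $x\downarrow0$, and it is eventually negative at each fixed small $x$.

Fix a large $R$. Every $(x_1',\dots,x_4')$ in some open set then gives, with its partners, a configuration for which (13) is solvable. This corresponds to an open set of thresholds. By (13), the function
$$
\tilde\phi(\log y)=\log y-RP(y)=\phi(\log y)-R(P-P_1)(y)
$$
takes equal values on each of the four pairs. It defines components with shapes near $5$ and $1$ that satisfy (12). ∎

## Appendix B. Derivation of the information results

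*Proof of Theorem 2.* Fix a smooth, compactly supported $b$, taken to be even in the even model. The density of one observation at $(\theta,\eta+\epsilon b)$ is positive and continuously differentiable in $(\theta,\epsilon)$. Its score is bounded, locally uniformly, by a polynomial in $y$ and $|\log y|$. The Fisher information is thus finite and continuous, and the submodel is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6).

The scores for $\theta$ and $\epsilon$ are $\psi_{\rm ig}+(M-q)u$ and $(M-q)b(\delta)$. Let $U=\delta$ in the free model and $U=|\delta|$ in the even model. The closed nuisance tangent space is
$$
\{(M-q)b(U):\operatorname{E}wb(U)^2<\infty\}.
$$
Since $M\perp Z\mid Y$, the score $\psi_{\rm ig}$ is orthogonal to every square-integrable $(M-q)a(Y)$. Since $w$ is a function of $U$, the efficient score is
$$
\psi=\psi_{\rm ig}+(M-q)\{u-\operatorname{E}(u\mid U)\}. \tag{15}
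$$
Its covariance is $\mathcal J_{\rm ig}+G_s$.

(a) Here $\delta$ is one-to-one, so $\operatorname{Cov}(u\mid\delta)=0$.

(b) The density of $\delta(Y)$ is $\omega_-+\omega_+$. Given $\delta=d$, the feature equals $y_\pm(d)$ with probabilities proportional to $\omega_\pm(d)$. This gives (4). If $q$ is nonconstant, then $\eta'\ne0$ on some interval below $\delta^*$, and Lemma 1(ii) gives the null space.

(c) The law of total covariance gives $G_{\rm even}\ge G_{\rm free}$. A null vector of $G_{\rm even}$ is therefore a multiple of $e_1$. Now $e_1^\top u=\eta'(\delta)$ is odd in $\delta$. Given $|\delta|=d\in(0,\delta^*)$, both signs of $\delta$ have positive probability. Hence $e_1^\top G_{\rm even}e_1>0$. ∎

**Lemma 2 (Links with four steep steps).** *For every two-boundary mixture and $0<\gamma<1$, there are links $\eta_\epsilon\in\mathcal U_\gamma$ such that, as $\epsilon\downarrow0$:*

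- *$q\to\gamma$ uniformly;*
- *$\epsilon G_{\rm free}$ converges to a matrix whose null space is spanned by $e_1$;*
- *$\epsilon G_{\rm even}$ converges to a positive-definite matrix.*

*Proof.* By Lemma 1(ii), choose $d_1,\dots,d_4\in(0,\delta^*)$ such that the $D(d_i)$ span $e_1^\perp$. Let $\Phi$ be a smooth distribution function whose density is supported on $[-1,1]$. For small $\epsilon$, put
$$
\eta_\epsilon(d)=c_\epsilon-\epsilon\sum_{i=1}^4\Phi\{(|d|-d_i)/\epsilon^3\},
$$
with $c_\epsilon$ chosen so that $\operatorname{E}q=\gamma$. Then $\eta_\epsilon\in\mathcal U_\gamma$ and $\eta_\epsilon\to\operatorname{logit}\gamma$ uniformly.

The measure $\epsilon\,\eta_\epsilon'(d)^2\,\mathrm dd$ puts mass $\int\Phi'^2$ on a shrinking interval around each $\pm d_i$, and no mass elsewhere. By (4),
$$
\epsilon G_{\rm free}\to\gamma(1-\gamma)\Bigl(\int\Phi'^2\Bigr)\sum_{d\in\{\pm d_1,\dots,\pm d_4\}}\mu(d)D(d)D(d)^\top .
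$$
The density of $|\delta|$ and the matrix $\operatorname{Cov}\{\operatorname{sgn}(\delta)g\mid|\delta|=d\}$ are continuous at each $d_i$. So $\epsilon G_{\rm even}$ also converges. Its limit dominates the preceding one and has a positive first diagonal entry, since both signs occur at $|\delta|=d_i$. It is therefore positive definite. ∎

*Proof of Theorem 3.* (a) The first two coordinates of $g$ are $1$ and $k(r_1-1)$. They span the affine functions of $y^k$, so $v^\top g=\delta$ for some $v$. Then $v^\top u=2\xi_1\delta^2$, and (5) vanishes. On the other hand, $v^\top\mathcal J_{\rm lost}v=\operatorname{E}(q\tau_1\tau_2\delta^2)>0$.

(b) Write $\delta=\rho+\ell$, where $\ell=\log(f_1/f_2)$. Neither $\ell$ nor $g$ depends on $\rho$, and $\delta^*>0$ for large $\rho$. Take $\xi_1=-1/(2\rho)$ and $\xi_0=\rho/2+c_\rho$, so that
$$
\operatorname{logit}q=c_\rho-\ell-\ell^2/(2\rho),\qquad u=-(1+\ell/\rho)g .
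$$
Choose $c_\rho$ to give missing fraction $\gamma$. As $\rho\to\infty$, we have $p_Y\to f_1$. By monotonicity in the intercept, $c_\rho$ converges to the unique $c$ with $\int(1+e^{\ell-c})^{-1}f_1=\gamma$. Thus $w$ converges pointwise to a positive function $w_\infty$.

Let $\bar g$ and $\bar v$ denote $g$ and $v$ without their first coordinates. At the minimiser in (5),
$$
-(v^\top u-a-b\delta^2)=(1+\ell/\rho)\bar v^\top\bar g+p_0+p_1\ell+p_2\ell^2,
$$
where $p_0+p_1\ell+p_2\ell^2=v_1\delta/\rho+a+b\delta^2$ as polynomials in $\ell$. Differentiating this identity at $\ell=-\rho$ gives $v_1=\rho(p_1-2\rho p_2)$. Hence $|v_1|\le3\rho^2\|p\|$ for $\rho\ge1$.

By dominated convergence, the Gram matrix of the seven functions $(1+\ell/\rho)\bar g,1,\ell,\ell^2$ with weight $wp_Y$ converges to that of $\bar g,1,\ell,\ell^2$ with weight $w_\infty f_1$. The first six of the limiting functions form a basis of $\mathcal V$, by (10). The last grows like $y^{2k_1}$ and so lies outside $\mathcal V$. The limiting Gram matrix is therefore positive definite.

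It follows that, for constants $c',c''>0$ and all large $\rho$,
$$
v^\top\mathcal J_{\rm miss}^{\rm adj}v\ge c'(\|\bar v\|^2+\|p\|^2)\ge c''\rho^{-4}\|v\|^2 .
$$
In contrast,
$$
\mathcal J_{\rm lost}\le\operatorname{E}(\tau_2gg^\top)=\pi_2\operatorname{E}(gg^\top\mid Z=2)=O(e^{-\rho}).
$$
So (6) holds for large $\rho$.

(c) This follows from Lemma 2 and $\mathcal J_{\rm even}\ge G_{\rm even}$. ∎

## Appendix C. Proof of the error-rate bound and its attainment

*Proof of Theorem 4(a).* Put $H_\theta=\pi_1f_1-\pi_2f_2=p_Y\tanh(\delta/2)$. The excess error of a rule is the integral of $|H_\theta|$ over the set where it disagrees with Bayes' rule. At a boundary,
$$
|H_\theta'(y_j)|=\tfrac12p_Y(y_j)|\delta_y(y_j)|,\qquad \partial y_j/\partial\theta=-g_j/\delta_y(y_j). \tag{16}
$$

We convert an arbitrary rule into estimators of the boundaries. Let $W_j=[y_j-n^{-1/3},y_j+n^{-1/3}]$. Consider the subset of $W_j$ that $\widehat{\mathcal C}_n$ assigns to the class selected by Bayes' rule just left of $y_j$. Define $\hat y_j$ as the left endpoint of $W_j$ plus the Lebesgue measure of this subset.

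Along a local sequence, the true boundary $y_{jn}$ eventually lies in $W_j$. On $W_j$, uniformly,
$$
|H_{\theta_n}(y)|\ge\{1-o(1)\}|H_\theta'(y_j)|\,|y-y_{jn}| .
$$
The disagreement set contains a subset of $W_j$ of measure at least $|\hat y_j-y_{jn}|$ lying on one side of $y_{jn}$. Therefore
$$
\mathcal E(\widehat{\mathcal C}_n;\theta_n)\ge\{1-o(1)\}\sum_j\tfrac12|H_\theta'(y_j)|(\hat y_j-y_{jn})^2,
$$
where the $o(1)$ is nonrandom.

We now apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21 and Lemma 25.25). For a linear tangent set and a subconvex loss, it bounds the local minimax risk, in the form stated in (a), below by the expected loss under the efficient normal limit. By (16), that expected loss is
$$
\sum_j\frac{p_Y(y_j)|\delta_y(y_j)|}{4}\,\frac{g_j^\top\mathcal J_s^{-1}g_j}{\delta_y(y_j)^2}=C_s . \qquad ∎
$$

*Proof of Theorem 4(b).* We use the sample-splitting one-step theorem (van der Vaart, 1998, Theorem 25.57). It assumes differentiability in quadratic mean, a nonsingular efficient information, and a $\sqrt n$-consistent preliminary estimator. It also requires estimated scores $\hat\psi_{\theta'}$ such that, for every deterministic $\theta_n=\theta+O(n^{-1/2})$,
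$$
\sqrt n\int\hat\psi_{\theta_n}p_{\theta_n,\eta}\to0,\qquad
\int\|\hat\psi_{\theta_n}-\psi_{\theta_n}\|^2p_{\theta_n,\eta}\to0 \tag{17}
$$
in probability, and
$$
\int\bigl\|\psi_{\theta_n}p_{\theta_n,\eta}^{1/2}-\psi_\theta\, p_{\theta,\eta}^{1/2}\bigr\|^2\to0. \tag{18}
$$
Here $p_{\theta,\eta}$ is the density of one observation and $\psi_\theta$ is the efficient score (15).

Let $\bar\theta$ be the preliminary estimator rounded to a grid of mesh $n^{-1/2}$. Split the sample in half. Let $\hat\psi_j$ be the value at observation $j$ of the score $\hat\psi_{\bar\theta}$ estimated from the other half. The theorem states that
$$
\hat\theta_n=\bar\theta+\Bigl(\sum_j\hat\psi_j\hat\psi_j^\top\Bigr)^{-1}\sum_j\hat\psi_j
$$
is regular and asymptotically efficient. It remains to supply the preliminary estimator and verify (17) and (18).

*Preliminary estimator.* With the components ordered by shape, the marginal model for $Y$ is identifiable. The right tail of $\pi_1e^{-r_1}+\pi_2e^{-r_2}$ determines $(k_2,\lambda_2,\pi_2)$, and subtraction determines the other component.

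The information $\mathcal J_Y$ is also nonsingular. If $v^\top\mathcal J_Yv=0$, the derivative of the survival function in direction $v$ vanishes. That derivative is $e^{-r_1}A_1+e^{-r_2}A_2$, where
$$
A_1=\pi_1\pi_2v_1+\pi_1r_1(k_1v_2-v_3\log r_1),\qquad
A_2=-\pi_1\pi_2v_1+\pi_2r_2(k_2v_4-v_5\log r_2).
$$
Thus $A_2=-e^{r_2-r_1}A_1\to0$ as $y\to\infty$. This forces $v_1=v_4=v_5=0$, and then $v_2=v_3=0$.

By a theorem of Le Cam, an identifiable regular parametric model on a Euclidean space admits a $\sqrt n$-consistent estimator (Bickel et al., 1993, Theorem 2.5.1). Call it $\check\theta$. If it is not known which class has the larger shape, exchange the two fitted classes when
$$
n^{-1}\sum_j(1-M_j)\bigl(\mathbf 1\{Z_j=1\}-\tfrac12\bigr)\bigl\{\tau_1(Y_j;\check\theta)-\tfrac12\bigr\}<0 .
$$
This statistic converges to $\pm\operatorname{E}\{(1-q)(\tau_1-\frac12)^2\}$, with the positive sign for the correct assignment.

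*Estimated score.* Let $\dot U=\partial U/\partial\theta$, which is $g$ in the free model and $\operatorname{sgn}(\delta)g$ in the even model. Put $\Gamma_\theta=\dot U-\operatorname{E}_\theta(\dot U\mid U)$. The conditional expectation is an explicit weighted average over at most four points, and it does not involve $\eta$. Formula (15) becomes
$$
\psi_\theta=\psi_{\rm ig}+\{M-Q(U)\}\eta'(U)\Gamma_\theta .
$$
We obtain $\hat\psi_\theta$ by replacing $Q$ and $\eta'$ with bounded estimates $\hat Q$ and $\hat a$. Since $\operatorname{E}_\theta(\Gamma_\theta\mid U)=0$, the first integral in (17) is exactly zero, whatever these estimates are.

Given $N$ observations, put $h=N^{-1/10}$. For each integer $l$, let $N_{l1}$ and $N_{l0}$ count the unlabelled and labelled observations with $U\in[lh,lh+h^2]$. Call $l$ *active* if the four counts for $l$ and $l+1$ are all at least $N^{3/4}$. Write $\hat\eta_l=\log(N_{l1}/N_{l0})$. For $x\in[lh,(l+1)h)$ with $l$ active, set
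$$
\operatorname{logit}\hat Q(x)=\hat\eta_l,\qquad \hat a(x)=(\hat\eta_{l+1}-\hat\eta_l)/h .
$$
Otherwise set $\hat Q(x)=\hat a(x)=0$.

*Verification of (17) and (18).* By contiguity, we may work under $(\theta_n,\eta)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one every $N_{li}/N$ is within $N^{-2/5}$ of its expectation. We restrict attention to this event.

The ratio $\operatorname{E}N_{l1}/\operatorname{E}N_{l0}$ is a weighted average of $e^\eta$ over $[lh,lh+h^2]$. Whenever both counts are at least $N^{3/4}$, it follows that $\hat\eta_l=\eta(x_l)+O(N^{-3/20})$ for some $x_l$ in that interval. By the mean value theorem, uniformly over active indices,
$$
\hat a(x)=\eta'(\tilde x)\{1+O(h)\}+O(N^{-1/20})\quad\text{for some }\tilde x\text{ with }|\tilde x-x|\le2h. \tag{19}
$$
In particular, $|\hat a|$ is bounded by a fixed polynomial.

For all but finitely many $y$, the equation $U_\theta(y')=U_\theta(y)$ has only simple roots, which move continuously with $\theta$. The density of $U$ is then bounded away from zero near $U_\theta(y)$, locally uniformly in the parameter. Fix such a $y$. Then $\Gamma_{\theta_n}(y)\to\Gamma_\theta(y)$. The relevant cell probabilities are at least a constant times $h^2=N^{-1/5}$, so the index containing $U_{\theta_n}(y)$ is eventually active.

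Along any sequence of samples in the above events, we therefore have $\hat\psi_{\theta_n}-\psi_{\theta_n}\to0$ and $\psi_{\theta_n}\to\psi_\theta$ almost everywhere. By (19), Hölder's inequality and the conditional Jensen inequality, both scores have bounded fourth moments under $p_{\theta_n,\eta}$. These densities converge to $p_{\theta,\eta}$ pointwise and in $L^1$.

Uniform integrability now gives the second condition in (17). It also gives $\int\|\psi_{\theta_n}\|^2p_{\theta_n,\eta}\to\int\|\psi_\theta\|^2p_{\theta,\eta}$. Convergence of these norms, together with almost-everywhere convergence, gives (18). The one-step theorem yields the stated normal limit along every local sequence.

*Excess error.* With probability tending to one, the plug-in rule has two boundaries and differs from Bayes' rule only between corresponding boundaries. By (16),
$$
n\mathcal E(\mathcal C_{\hat\theta_n};\theta_n)=\tfrac14\sum_j\omega_j\{g_j^\top\sqrt n(\hat\theta_n-\theta_n)\}^2+o_p(1).
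$$
The limiting distribution has mean $C_s$, which gives the last assertion. ∎

## Appendix D. Proofs of the relative-efficiency results

For a positive-definite matrix $\mathcal J$ and a vector $x$, we use the identity
$$
x^\top\mathcal J^{-1}x=\max_v\,(2x^\top v-v^\top\mathcal Jv). \tag{20}
$$

*Proof of Theorem 5.* (a) By Theorem 2(a), $\mathcal J_{\rm free}=\mathcal J_{\rm CC}-\mathcal J_{\rm lost}$. Taking $v=\mathcal J_{\rm CC}^{-1}g_1$ in (20) gives
$$
g_1^\top\mathcal J_{\rm free}^{-1}g_1\ge g_1^\top\mathcal J_{\rm CC}^{-1}g_1+v^\top\mathcal J_{\rm lost}v .
$$
The last term is positive, because $v^\top g$ is continuous and positive at the boundary.

(b) Since $G_{\rm free}e_1=0$, we have $e_1^\top\mathcal J_{\rm free}e_1=\pi_1\pi_2-\operatorname{E}(q\tau_1\tau_2)$. Also $e_1^\top g_j=1$. Restricting (20) to multiples of $e_1$ gives $g_j^\top\mathcal J_{\rm free}^{-1}g_j\ge1/(e_1^\top\mathcal J_{\rm free}e_1)$. Hence
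$$
\operatorname{ARE}_{\rm free}\le\Lambda\Bigl\{1-\frac{\operatorname{E}(q\tau_1\tau_2)}{\pi_1\pi_2}\Bigr\}<\Lambda .
$$
For $\eta\in\mathcal U_\gamma$, both $q$ and $\tau_1\tau_2$ are nonincreasing functions of $|\delta|$. Chebyshev's association inequality gives $\operatorname{E}(q\tau_1\tau_2)\ge\gamma\operatorname{E}(\tau_1\tau_2)$. This proves the upper bound in (8).

For the reverse inequality, take the links of Lemma 2. The matrix $\mathcal J_{\rm ig}$ converges, and its first diagonal entry tends to $\pi_1\pi_2(1-\gamma\kappa)$. The first row and column of $G_{\rm free}$ are zero, while the smallest eigenvalue of its remaining block tends to infinity. Block inversion gives
$$
\mathcal J_{\rm free}^{-1}\to\frac{e_1e_1^\top}{\pi_1\pi_2(1-\gamma\kappa)},
$$
so $\operatorname{ARE}_{\rm free}\to\Lambda(1-\gamma\kappa)$.

(c) By (7), it suffices to show that $\|\zeta(r)\|^2>0.3$ for every $r>0$. Put $x=|r-1|$. The claim is immediate if $x\ge0.55$.

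The function $B(r)=1+(1-r)(\log r-1+\gamma_E)$ is concave, with $B(1)=1$, $B(0.45)>0.328$ and $B(1.55)>0.99$. For $x\le0.55$, concavity gives $B(r)\ge1-1.23x>0$. Since $6/\pi^2>0.6$,
$$
\|\zeta(r)\|^2\ge x^2+0.6(1-1.23x)^2\ge\frac{0.6}{1+0.6\times1.23^2}>0.3 . \qquad ∎
$$

*Proof of Proposition 1.* Put $a=-\xi_1$ and $D_0=D(0)=g_2-g_1$. As $a\to\infty$, dominated convergence gives $\mathcal J_{\rm lost}\to0$.

Fix $d_0\in(0,\delta^*)$. The part of (4) with $|d|>d_0$ has norm at most $4a^2e^{\xi_0-ad_0^2}\operatorname{E}(\delta^2\|g\|^2)$, which is exponentially small. In the remaining part, substitute $d=x/\sqrt a$. This gives
$$
a^{-1/2}G_{\rm free}\to cD_0D_0^\top
$$
for some $c>0$. If $v^\top D_0=0$, then $v^\top D(d)=O(d)$, and the same substitution gives $v^\top G_{\rm free}v=O(a^{-1/2})$.

We claim that
$$
g_j^\top\mathcal J_{\rm free}^{-1}g_j\to\max_{v^\top D_0=0}(2g_j^\top v-v^\top\mathcal J_{\rm CC}v).
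$$
The lower bound follows by inserting a fixed $v\perp D_0$ in (20). For the upper bound, the maximisers in (20) are bounded, because $\mathcal J_{\rm free}\ge\mathcal J_{\rm ig}\to\mathcal J_{\rm CC}$. Their values of $v^\top G_{\rm free}v$ are also bounded, so every limit point is orthogonal to $D_0$. Dropping the term $-v^\top G_{\rm free}v$ then gives the upper bound.

The constrained maximum equals
$$
K_{jj}-\frac{(g_j^\top\mathcal J_{\rm CC}^{-1}D_0)^2}{D_0^\top\mathcal J_{\rm CC}^{-1}D_0}
=\frac{K_{11}K_{22}-K_{12}^2}{K_{11}+K_{22}-2K_{12}} .
$$
It is positive, since $g_1$ and $g_2$ are distinct vectors with first coordinate one. This proves the limit in (9).

Finally, the two numbers $g_j^\top\mathcal J_{\rm CC}^{-1}D_0$ differ by $D_0^\top\mathcal J_{\rm CC}^{-1}D_0>0$. They cannot both vanish, so $\Lambda_\infty>1$. ∎
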